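# A SHORT ANALYSIS OF SECOND-ORDER CONVEX SPLITTING FOR GRADIENT FLOWS WITH EHRLICH–SCHWOEBEL TYPE ENERGY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Shen, Wang, Wang, and Wise on their second-order convex splitting scheme for the energy $\int_\Omega(F(\nabla\phi)+\frac{\epsilon^2}{2}|\Delta\phi|^2)\,d\mathbf x$, where $F$ is a smooth convex function minus a multiple of $|\mathbf y|^2$. The left side of the discrete energy law is a strongly convex function of the unknown, and the scheme says that its gradient has mean zero over the step. This observation yields the second-order truncation error and the energy identity. It also yields the variational structure and unique solvability in $H^2$, for every polynomial growth exponent $p$ in dimension $d=2$ and for $p\le 2d/(d-2)$ when $d\ge3$. The last restriction is not displayed in the original statement, and we show that it is necessary. For arbitrary growth and data of finite energy, we obtain a unique solution of the scheme read as a variational inequality. It satisfies the energy law as an inequality, and as an identity if $F$ is even.

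**Key words.** convex splitting, unconditional stability, unique solvability, discrete gradient, epitaxial growth

**AMS subject classifications.** 65M12, 37L65, 49J40

## 1. Introduction.

The mounds on an epitaxially grown film merge very slowly, so simulations of coarsening call for schemes that remain stable with large time steps. A standard model for the film height $\phi$ on the periodic box $\Omega=\mathbb T^d$, $d\ge2$, starts from the energy

$$
E(\phi)=\int_\Omega\Big(F(\nabla\phi)+\frac{\epsilon^2}{2}|\Delta\phi|^2\Big)d\mathbf x,\qquad \epsilon>0. \tag{1.1}
$$

The usual densities are $F(\mathbf y)=\frac14(|\mathbf y|^2-1)^2$, with slope selection, and $F(\mathbf y)=-\frac12\ln(1+|\mathbf y|^2)$, without it [10]. The height evolves by

$$
\partial_t\phi+\mu(\phi)=0,\qquad \mu(\phi)=-\nabla\cdot\nabla_{\mathbf y}F(\nabla\phi)+\epsilon^2\Delta^2\phi. \tag{1.2}
$$

Shen, Wang, Wang, and Wise [13] discretized (1.2) by combining convex splitting [6] with the secant method [3]. Their Theorem 2.1 asserts second-order accuracy, an exact energy law, a convex variational structure, and unique solvability under polynomial growth. Their proof assembles the energy law from separate identities for the diffusion, convex, and concave terms. It introduces a potential to obtain the variational structure, omits the Taylor expansion, and refers to the direct method of the calculus of variations for existence.

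The purpose of this note is to derive all of these assertions from one functional $G$, namely the left side of the energy law. In terms of the increment $v=\phi^{n+1}-\phi^n$, the scheme is

$$
\int_0^1G'(\tau v)\,d\tau=0,
$$

and the energy law is $G(v)=G(0)$. The three identities are thus replaced by the fundamental theorem of calculus. Accuracy follows from symmetry. Existence follows from the parallelogram law, without weak compactness or weak lower semicontinuity.

Several ingredients are known. The averaged gradient is the mean value discrete gradient [8, 11], and the use of its symmetry to obtain second order is standard; see [2, Lemma 2.4]. Xu, Li, Wu, and Bousquet [14] interpreted first- and second-order convex splitting schemes for phase field equations as implicit schemes for convexified models, which is the idea closest to ours. Ehrhardt, Riis, Ringholm, and Schönlieb [4] studied one-step discrete gradient methods in finite dimensions, proving existence by Brouwer's theorem and uniqueness by monotonicity. Our potential is that of [13], applied to $G$, and we minimize it by the classical argument for Hilbert space projections and proximal points (cf. [12]). What we add is the observation that the left side of the energy law generates the entire two-step scheme.

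Section 2 contains the complete proof. Section 3, on which that proof does not depend, treats growth beyond the Sobolev exponent in dimensions $d\ge3$, where the statement in [13] needs a correction. Section 4 applies the results to the two film models, and section 5 concludes.

## 2. The scheme and its variational structure.

As in [13], assume that

$$
F(\mathbf y)=F_+(\mathbf y)-C|\mathbf y|^2,\qquad F_+\text{ smooth and convex},\quad C\ge0. \tag{2.1}
$$

Let $H$ be the space of periodic $H^2$ functions with mean zero, and let $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$. Since $F_+$ lies above an affine function, $E$ maps $H$ into $(-\infty,\infty]$. Put

$$
\sigma(\mathbf y,\mathbf a)=\int_0^1\nabla F_+(\mathbf a+\tau(\mathbf y-\mathbf a))\,d\tau,\qquad
\mathcal F(\mathbf y,\mathbf a)=\int_0^1\frac{F_+(\mathbf a+\tau(\mathbf y-\mathbf a))-F_+(\mathbf a)}{\tau}\,d\tau .
$$

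Given a time step $k>0$ and $\phi^n,\phi^{n-1}\in H$, define

$$
R(\phi;\psi)=\frac{(\phi-\phi^n,\psi)}{k}+\frac{\epsilon^2}{2}(\Delta(\phi+\phi^n),\Delta\psi)+(\sigma(\nabla\phi,\nabla\phi^n),\nabla\psi)-C(\nabla(3\phi^n-\phi^{n-1}),\nabla\psi).
$$

The scheme asks for $\phi^{n+1}\in H$ such that, with all integrands integrable,

$$
R(\phi^{n+1};\psi)=0\qquad\forall\psi\in H. \tag{2.2}
$$

The associated functional is

$$
\begin{aligned}
E_{scheme}(\phi)={}&\frac{\epsilon^2}{4}\|\Delta\phi\|^2+\frac{\|\phi\|^2}{2k}+\int_\Omega\mathcal F(\nabla\phi,\nabla\phi^n)\,d\mathbf x\\
&+\frac{\epsilon^2}{2}(\Delta\phi^n,\Delta\phi)-\frac{(\phi^n,\phi)}{k}-C(\nabla(3\phi^n-\phi^{n-1}),\nabla\phi).
\end{aligned}\tag{2.3}
$$

These are (2.7) and (2.9) of [13], with two misprints corrected so that they agree with the strong form (2.6) there. The right side of their (2.7) needs a minus sign, and the first coefficient of their (2.9) should be $\epsilon^2/4$.

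Polynomial growth means that

$$
|\nabla F_+(\mathbf y)|\le K(1+|\mathbf y|)^{p-1}\quad\text{for some }K>0,\ p\ge2. \tag{2.4}
$$

**Theorem 2.1.** *Assume (2.1), and let $k>0$ and $\phi^n,\phi^{n-1}\in H$.*

(i) *The scheme is second-order accurate: its truncation error on any smooth solution of (1.2) is $O(k^2)$.*

(ii) *If $E(\phi^n)<\infty$, every solution of (2.2) satisfies*

$$
\begin{aligned}
E(\phi^{n+1})&+\frac C2\|\nabla(\phi^{n+1}-\phi^n)\|^2+\frac{\|\phi^{n+1}-\phi^n\|^2}{k}+\frac C2\|\nabla(\phi^{n+1}-2\phi^n+\phi^{n-1})\|^2\\
&=E(\phi^n)+\frac C2\|\nabla(\phi^n-\phi^{n-1})\|^2.
\end{aligned}\tag{2.5}
$$

(iii) *Suppose that (2.4) holds with $(d-2)p\le2d$, so that $p$ is arbitrary when $d=2$. Then $E_{scheme}$ is strictly convex and coercive on $H$, and (2.2) is its Euler–Lagrange equation. The scheme has exactly one solution, the minimizer of $E_{scheme}$.*

*Proof.* Put $b=\phi^n-\phi^{n-1}$ and

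$$
G(v)=E(\phi^n+v)+\frac{\|v\|^2}{k}+\frac C2\|\nabla v\|^2+\frac C2\|\nabla(v-b)\|^2. \tag{2.6}
$$

For $v=\phi^{n+1}-\phi^n$, the two sides of (2.5) are $G(v)$ and $G(0)$. When the squares are expanded, the terms in $\|\nabla v\|^2$ cancel, leaving

$$
G(v)=\|v\|_*^2+\int_\Omega F_+(\nabla\phi^n+\nabla v)\,d\mathbf x+\ell(v)+\text{const}, \tag{2.7}
$$

where

$$
\|v\|_*^2=\frac{\|v\|^2}{k}+\frac{\epsilon^2}{2}\|\Delta v\|^2,\qquad
\ell(v)=\epsilon^2(\Delta\phi^n,\Delta v)-C(\nabla(3\phi^n-\phi^{n-1}),\nabla v).
$$

Here $\|\cdot\|_*$ is a Hilbert norm equivalent to the $H^2$ norm, and $\ell$ is a bounded linear functional on $H$. Differentiating (2.7) and averaging along the segment from $0$ to $v$ gives

$$
\int_0^1G'(\tau v)\psi\,d\tau=(v,\psi)_*+(\sigma(\nabla\phi^n+\nabla v,\nabla\phi^n),\nabla\psi)+\ell(\psi)=R(\phi^n+v;\psi). \tag{2.8}
$$

In the $F_+$ term, we differentiate and integrate in $\tau$ at each fixed $\mathbf x$ before integrating in space. No growth condition is therefore involved.

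(i) Computing the same average from (2.6) gives the strong form of the scheme as

$$
\frac{\phi^{n+1}-\phi^n}{k}+\int_0^1\mu\big((1-\tau)\phi^n+\tau\phi^{n+1}\big)d\tau-C\Delta(\phi^{n+1}-2\phi^n+\phi^{n-1})=0.
$$

Insert $\phi^{n+j}=\phi(t+(j-\frac12)k)$, where $\phi$ is a smooth solution of (1.2). The sum of the first two terms is a smooth even function of $k$, whose value at $k=0$ is $\partial_t\phi+\mu(\phi)=0$. Hence it is $O(k^2)$. The last term is a second difference, so it too is $O(k^2)$.

(ii) Take $\psi=v$ in (2.8). The fundamental theorem of calculus, applied at each $\mathbf x$, gives

$$
R(\phi^n+v;v)=G(v)-G(0). \tag{2.9}
$$

For a solution the left side vanishes, which is (2.5).

(iii) Now $H$ embeds in $W^{1,p}$ by Sobolev's inequality. By (2.4), Hölder's inequality, and dominated convergence, $G$ is Gâteaux differentiable and $G'$ is bounded on balls. Define

$$
J(v)=\int_0^1\frac{G(\tau v)-G(0)}{\tau}\,d\tau=\frac12\|v\|_*^2+\int_\Omega\mathcal F(\nabla\phi^n+\nabla v,\nabla\phi^n)\,d\mathbf x+\ell(v).
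$$

By (2.3), $J(v)=E_{scheme}(\phi^n+v)-E_{scheme}(\phi^n)$. The quotients $(G(\tau v)-G(0))/\tau$ vanish at $v=0$ and are Lipschitz in $v$ on balls, uniformly in $\tau$. Thus $J$ is finite and continuous, and we may differentiate under the integral:

$$
J'(v)=\int_0^1G'(\tau v)\,d\tau .
$$

By (2.8), the scheme is the equation $J'(v)=0$.

Since $F_+$ is convex, so is $J-\frac12\|\cdot\|_*^2$. Hence $J$ is strictly convex, and the bound $J(v)\ge J'(0)v+\frac12\|v\|_*^2$ shows that it is coercive and bounded below. The parallelogram law gives

$$
\frac18\|v-w\|_*^2\le\frac{J(v)+J(w)}2-J\Big(\frac{v+w}2\Big)\le\frac{J(v)+J(w)}2-\inf J .
$$

So every minimizing sequence is Cauchy, and its limit is the unique minimizer. The critical points of a convex functional are exactly its minimizers, which completes the proof. ∎

Parts (ii) and (iii) use only that $F_+$ is convex and $C^1$.

## 3. Growth beyond the Sobolev exponent.

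The statement in [13] asks only for polynomial growth, while its proof invokes the customary growth hypotheses of the direct method. The bound on $p$ in Theorem 2.1(iii) is sharp, as the following examples show.

**Proposition 3.1.** *Let $d\ge3$ and $p>2d/(d-2)$. Put $F_+(\mathbf y)=f(y_1)$ with $f(t)=(t+\sqrt{1+t^2})^p$, which satisfies (2.1) and (2.4). For any $k>0$ and $\phi^{n-1}\in H$:*

(a) *there is $\phi^n\in H$, of infinite energy, for which (2.2) has no solution;*

(b) *if also $p>d$, there is $\phi^n\in H$ of finite energy for which $E_{scheme}$ takes the value $-\infty$ on $H$.*

*Proof.* The function $f$ is positive, increasing, and convex, with $f(0)=1$ and $f(t)\asymp t^p$ for $t\ge1$. We prescribe functions near the origin and extend them smoothly with mean zero. Note that $x_1|\mathbf x|^{-\gamma}$ is locally in $H^2$ for $\gamma<(d-2)/2$, and that $d/p<(d-2)/2$.

(a) The only nonzero component of $\sigma$ is a function $s(y_1,a_1)\ge0$, nondecreasing in $y_1$. With $r=\min(y_1,0)$,

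$$
f(a_1)=f(r)+s(r,a_1)(a_1-r)\le1+s(y_1,a_1)(|a_1|+|y_1|).
$$

If (2.2) has a solution, the tests $\psi=\phi^n$ and $\psi=\phi^{n+1}$ therefore show that $f(\partial_1\phi^n)$ is integrable. But for $\phi^n=x_1|\mathbf x|^{-d/p}$ we have $f(\partial_1\phi^n)\gtrsim|\mathbf x|^{-d}$ in an open cone at the origin.

(b) Choose $d/p<\gamma<\min(1,(d-2)/2)$, write $L=\ln(1/|\mathbf x|)$, and take $\phi^n=x_1|\mathbf x|^{-d/p}L^{-2/p}$ and $\phi=-x_1|\mathbf x|^{-\gamma}$. Both lie in $H$. Near the origin,

$$
a_1=\partial_1\phi^n\asymp|\mathbf x|^{-d/p}L^{-2/p},\qquad -y_1=-\partial_1\phi\asymp|\mathbf x|^{-\gamma}.
$$

Thus $f(a_1)\asymp|\mathbf x|^{-d}L^{-2}$ is integrable. The integrand defining $\mathcal F$ is nonpositive, and it is at most $(1-f(a_1))/\tau$ for $\tau\ge a_1/(a_1-y_1)$. Hence

$$
\mathcal F\le-(f(a_1)-1)\ln(1+|y_1|/a_1)\le-c|\mathbf x|^{-d}L^{-1}
$$

near the origin, for some $c>0$. The right side has integral $-\infty$. ∎

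For arbitrary growth we therefore work in $\mathcal D=\{\phi\in H:E(\phi)<\infty\}$ and interpret the scheme as a variational inequality. This is equivalent to (2.2) when $\mathcal D=H$. The method of approximating by Lipschitz convex integrands comes from the study of Euler–Lagrange equations with general growth [1, 7]; see also [9]. The mollification argument is standard (cf. [5]).

**Theorem 3.2.** *Assume only (2.1), and let $k>0$, $\phi^n\in\mathcal D$, and $\phi^{n-1}\in H$. There is exactly one $u\in\mathcal D$ such that, with all integrands integrable,*

$$
R(u;w-u)\ge0\qquad\forall w\in\mathcal D. \tag{3.1}
$$

*It has the following properties.*

(i) *The flux $\sigma(\nabla u,\nabla\phi^n)$ is integrable, and $R(u;\psi)=0$ for all smooth $\psi\in H$. Any solution of (2.2) equals $u$.*

(ii) *$E_{scheme}(w)-E_{scheme}(u)\ge\frac12\|w-u\|_*^2$ for all $w\in\mathcal D$, where the integrands are subtracted before integration.*

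(iii) *With $\phi^{n+1}=u$, the law (2.5) holds with $\le$. Equality holds if $-\phi^n\in\mathcal D$. This is so if $F$ is even, or if (2.4) holds and $\nabla\phi^n\in L^p$.*

*Proof.* Subtracting an affine function from $F_+$ leaves $R$ unchanged and changes $E$ by a constant, so assume $F_+\ge0$. Set $\mathbf y_\tau=\mathbf a+\tau(\mathbf y-\mathbf a)$ and $h(\tau)=F_+(\mathbf y_\tau)$. For any $\mathbf z$, convexity gives

$$
\nabla F_+(\mathbf y_\tau)\cdot(\mathbf z-\mathbf y)\le F_+(\mathbf z)-h(\tau)-(1-\tau)h'(\tau).
$$

Integrating by parts in $\tau$ and using $h\ge0$, we find

$$
\sigma(\mathbf y,\mathbf a)\cdot(\mathbf z-\mathbf y)\le F_+(\mathbf z)+F_+(\mathbf a). \tag{3.2}
$$

*Existence.* Let $F_m(\mathbf y)=\min_{\mathbf z}\{F_+(\mathbf z)+m|\mathbf y-\mathbf z|\}$. This function is convex and $m$-Lipschitz, satisfies $0\le F_m\le F_+$, and equals $F_+$ wherever $|\nabla F_+|\le m$. It is $C^1$, because any subgradient at $\mathbf y$ is a subgradient of $F_+$ at a minimizing $\mathbf z$ and is therefore unique.

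Theorem 2.1 with $p=2$ provides a solution $u_m=\phi^n+v_m$ of the scheme for $F_m$. Its energy law gives

$$
\|v_m\|_*^2+\ell(v_m)+\int_\Omega F_m(\nabla u_m)\,d\mathbf x\le\int_\Omega F_+(\nabla\phi^n)\,d\mathbf x .
$$

By Rellich's theorem, a subsequence satisfies $u_m\rightharpoonup u$ in $H$ and $\nabla u_m\to\nabla u$ almost everywhere. On each ball $F_m=F_+$ for large $m$. Hence $F_m(\nabla u_m)\to F_+(\nabla u)$ almost everywhere, and the fluxes $\sigma_m$ converge almost everywhere to $\sigma=\sigma(\nabla u,\nabla\phi^n)$. Fatou's lemma gives $u\in\mathcal D$.

For $w\in\mathcal D$, the equation for $u_m$ gives

$$
(v_m,w-\phi^n)_*-\|v_m\|_*^2+\ell(w-u_m)+(\sigma_m,\nabla(w-u_m))=0.
$$

By (3.2) for $F_m$, the last integrand is at most the fixed integrable function $F_+(\nabla w)+F_+(\nabla\phi^n)$. Fatou's lemma and weak lower semicontinuity of the norm now yield (3.1). The integrand $\sigma\cdot\nabla(w-u)$ has an integrable upper bound and an integral greater than $-\infty$, so it is integrable. The choice $w=0$ shows that $\sigma\cdot\nabla u$ is integrable as well.

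*Uniqueness.* Since $\sigma(\cdot,\mathbf a)$ is monotone, two solutions $u,\tilde u$ satisfy

$$
0\le R(u;\tilde u-u)+R(\tilde u;u-\tilde u)\le-\|u-\tilde u\|_*^2 .
$$

(i) Choosing a unit vector $\mathbf z$ in the direction of $\sigma$ in (3.2) gives

$$
|\sigma|\le\sigma\cdot\nabla u+\max_{|\mathbf z|\le1}F_+(\mathbf z)+F_+(\nabla\phi^n),
$$

so $\sigma\in L^1$. Taking $w=t\psi$ in (3.1) and letting $t\to\pm\infty$ gives $R(u;\psi)=0$. A solution of (2.2) lies in $\mathcal D$ by (2.5) and satisfies (3.1), so it equals $u$.

(ii) The function $\mathcal F(\cdot,\mathbf a)$ is convex with gradient $\sigma(\cdot,\mathbf a)$. The difference in question is therefore at least $R(u;w-u)+\frac12\|w-u\|_*^2$.

(iii) By (2.9) and (3.1),

$$
G(0)-G(u-\phi^n)=R(u;\phi^n-u)\ge0,
$$

which is the energy inequality. For equality, let $u_j=\rho_j*u$ be mollifications of $u$. By (3.2) and Jensen's inequality,

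$$
\sigma\cdot\nabla(u_j-u)\le\rho_j*F_+(\nabla u)+F_+(\nabla\phi^n).
$$

Along a subsequence the left side tends to zero almost everywhere, while the right side converges almost everywhere and in $L^1$. Since $u_j\to u$ in $H$, Fatou's lemma gives $\limsup R(u;u_j-u)\le0$. But $R(u;u_j)=0$ by (i), so $R(u;u)\ge0$.

If $-\phi^n\in\mathcal D$, then (3.1) gives $R(u;\phi^n)\le-R(u;u)$. Consequently $R(u;\phi^n-u)\le-2R(u;u)\le0$, and equality follows. ∎

## 4. Application to thin film epitaxy.

**4.1. Case with slope selection.** The splitting in [13] is $F_+=\frac14(|\mathbf y|^4+1)$ and $C=\frac12$, so $p=4$. Theorem 2.1 applies in full for $d\le4$. For $d\ge5$ and starting values of finite energy, Theorem 3.2 applies at every step. It gives (2.5) with equality because $F$ is even.

**4.2. Case without slope selection.** Here $F_+=|\mathbf y|^2-\frac12\ln(1+|\mathbf y|^2)$ and $C=1$. Since $p=2$, Theorem 2.1 applies in full in every dimension.

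## 5. Concluding remarks.

The properties of the scheme of [13] all follow from the identity (2.8). This proves their theorem for exactly those growth exponents for which it holds as formulated in $H^2$. As in [13], accuracy refers to the truncation error, and no global error estimate is claimed.

Beyond the Sobolev exponent, Theorem 3.2 gives a unique, energy stable step that can be iterated. In that range we have not determined whether equality in (2.5) can fail when $-\phi^n\notin\mathcal D$, or whether finite energy of $\phi^n$ makes the flux integrable against the gradient of every $H^2$ function.

## REFERENCES

[1] M. Carozza, J. Kristensen, and A. Passarelli di Napoli, *Regularity of minimizers of autonomous convex variational integrals*, arXiv:1310.4435, 2013.

[2] E. Celledoni, D. Martín de Diego, B. Owren, and M. Vaquero, *A unified discrete gradient-SAV framework for structure-preserving integration*, arXiv:2607.27795, 2026.

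[3] Q. Du and R. Nicolaides, *Numerical analysis of a continuum model of phase transition*, SIAM J. Numer. Anal., 28 (1991), pp. 1310–1322.

[4] M. J. Ehrhardt, E. S. Riis, T. Ringholm, and C.-B. Schönlieb, *A geometric integration approach to smooth optimisation: Foundations of the discrete gradient method*, arXiv:1805.06444, 2018.

[5] I. Ekeland and R. Témam, *Convex Analysis and Variational Problems*, SIAM, Philadelphia, 1999.

[6] D. J. Eyre, *Unconditionally gradient stable time marching the Cahn–Hilliard equation*, in Computational and Mathematical Models of Microstructural Evolution, MRS, Warrendale, PA, 1998, pp. 39–46.

[7] P. Harjulehto, P. Hästö, and A. Torricelli, *Monotone approximation of differentiable convex functions with applications to general minimization problems*, arXiv:2310.11920, 2023.

[8] A. Harten, P. D. Lax, and B. van Leer, *On upstream differencing and Godunov-type schemes for hyperbolic conservation laws*, SIAM Rev., 25 (1983), pp. 35–61.

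[9] L. Koch and J. Kristensen, *On the validity of the Euler–Lagrange system without growth assumptions*, arXiv:2203.00333, 2022.

[10] B. Li and J.-G. Liu, *Thin film epitaxy with or without slope selection*, European J. Appl. Math., 14 (2003), pp. 713–743.

[11] R. I. McLachlan, G. R. W. Quispel, and N. Robidoux, *Geometric integration using discrete gradients*, Philos. Trans. Roy. Soc. A, 357 (1999), pp. 1021–1045.

[12] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France, 93 (1965), pp. 273–299.

[13] J. Shen, C. Wang, X. Wang, and S. M. Wise, *Second-order convex splitting schemes for gradient flows with Ehrlich–Schwoebel type energy: Application to thin film epitaxy*, SIAM J. Numer. Anal., 50 (2012), pp. 105–125.

[14] J. Xu, Y. Li, S. Wu, and A. Bousquet, *On the stability and accuracy of partially and fully implicit schemes for phase field modeling*, arXiv:1604.05402, 2016.
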